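# HONEST INFERENCE FOR TREATMENT ASSIGNMENT POLICIES OF ARBITRARY COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** I construct a confidence set for the optimal treatment assignment policy and a two-sided confidence interval for the maximized welfare. Both use the full sample, and both add one bootstrap quantity to pointwise normal critical values. For i.i.d. data with bounded unbiased welfare scores, as in a randomized experiment with bounded outcomes, asymptotic coverage holds uniformly over all distributions and all policy classes. No condition on complexity, ties or variances is needed. The bootstrap noise must be inflated by a constant: every factor above $\lambda_0\approx3.62$ works, and every factor below it fails. For a fixed VC class with a well-separated optimum, the interval is first-order equivalent to the Wald interval of a researcher who knows the optimal policy. For VC classes under a margin condition, the largest regret in the confidence set attains the minimax learning rate up to a logarithm.

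## 1. Introduction

A policymaker who maximizes estimated welfare faces two questions. Which policies could be optimal, and how much welfare does the best one deliver? Pointwise standard errors answer neither, because the estimate at the selected policy is biased upward.

Rai (2018) answers both questions by combining the numerical delta method with the convexity of the maximum. His analysis requires a fixed VC class, on which estimated welfare has a Gaussian limit, and a step size tuned to the sample size. His two-sided interval is justified only under a fixed distribution. His confidence set is shown to exclude policies whose regret exceeds order $n^{-1/2}$, although optimal policies can often be learned much faster.

This paper shows that the whole effect of selection can be absorbed by one additive correction, whatever the policy class. Multiply the bootstrap noise by a constant $\lambda$, and record how far the estimated optimal policy falls short of the bootstrap optimum. The correction is a weighted average of this shortfall. The usual normal quantile needs no adjustment for multiplicity.

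There are three main results.

1. If estimated welfare is exactly Gaussian with known covariance, $\lambda=2$ gives at least nominal coverage for any finite number of policies (Theorem 1).
2. For i.i.d. data with bounded unbiased scores, any $\lambda>\lambda_0\approx3.62$ gives asymptotic coverage uniformly over all distributions and policy classes, after adding a term such as $(\ln n)/n$ (Theorem 2). The threshold is sharp (Proposition 3).
3. The cost of this validity is bounded by a local measure of how hard the optimal policy is to learn (Theorem 4). This yields first-order efficiency and fast rates under the conditions of Corollary 5.

The second result cannot come from a Gaussian approximation, since none holds at this level of generality. I show instead that, after localization and rescaling, the maximum of a bounded empirical process behaves like *some* convex function of a Gaussian vector. The non-Gaussian part of the process changes this function but contributes little randomness. Gaussian isoperimetry then delivers the normal quantile.

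### 1.1. Related literature

The welfare criterion is that of Kitagawa and Tetenov (2018). The ordinary bootstrap is inconsistent for a maximum with ties (Fang and Santos, 2019). The numerical delta method (Dümbgen, 1993; Hong and Li, 2018) restores consistency with a diverging inflation factor. I take from Hong and Li, and from Rai (2018), the idea that convexity makes an inflated perturbation conservative.

Chernozhukov, Lee and Rosen (2013) and Ponomarev and Semenova (2025) maximize an estimate minus a multiple of its standard error. Their critical values rely on Gaussian approximation. Duchi, Glynn and Namkoong (2021) obtain exact asymptotic coverage of an optimal value for Donsker classes with a unique optimum. Cattaneo, Jansson and Nagasawa (2020) bootstrap cube-root estimators using an estimated Hessian.

Two existing approaches dispense with a Gaussian limit for the whole process. The first separates selection from evaluation, so its output depends on a split or an ordering of the data. It includes the sequential estimator of Luedtke and van der Laan (2016) and the honest, rate-adaptive confidence sets of Takatsu and Kuchibhotla (2025).

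The second combines resampling with concentration inequalities. The closest work of this kind is Arlot, Blanchard and Roquain (2010), who add a normal quantile to a resampled expectation for Gaussian data. Their threshold covers all coordinates and does not localize to those near the maximum. Localized bounds appear in Koltchinskii (2006) and, through refitting with rescaled noise, in Wainwright (2025). These bounds lose constant factors. I know of no earlier procedure that uses the sample symmetrically, is valid for every class, and reduces to the oracle Wald interval in regular cases.

Section 2 describes the setup and the method. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. The setup

The researcher observes $Z_i=(Y_i,D_i,X_i)$, $i=1,\dots,n$, consisting of an outcome, a binary treatment and covariates. A policy is a set $G$ of covariate values to be treated. With potential outcomes $Y(0),Y(1)$ and a class $\mathcal G$ of feasible policies, define
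$$W(G)=E[Y(1)1\{X\in G\}+Y(0)1\{X\notin G\}],\qquad W^*=\sup_{G\in\mathcal G}W(G).$$
The regret of $G$ is $W^*-W(G)$. I write $G^*$ for any given optimal policy, and statements involving $G^*$ presume that one exists.

### 2.2. Basic assumptions

**Assumption S.**

(i) $Z_1,\dots,Z_n$ are i.i.d. with distribution $P$.

(ii) There are known functions $y_0,y_1$, bounded in absolute value by $B$, such that the score
$$s_G(Z)=y_1(Z)1\{X\in G\}+y_0(Z)1\{X\notin G\}\tag{1}$$
has mean $W(G)$.

(iii) The class $\{1\{x\in G\}:G\in\mathcal G\}$ is pointwise measurable.

Condition (iii) only ensures that suprema are measurable.

**Example.** Consider an experiment with bounded outcomes and a known propensity score $e$ bounded away from zero and one. Take $y_1=\tilde m_1(X)+D\{Y-\tilde m_1(X)\}/e(X)$, and define $y_0$ analogously. The functions $\tilde m_d$ may be any bounded functions chosen independently of the sample. When they equal the conditional means, $s_G$ is the efficient score.

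### 2.3. Overview of the method

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. Define
$$\hat W(G)=\frac1n\sum_i s_G(Z_i),\qquad \mathrm{se}(G)=\frac1n\Big[\sum_i\{s_G(Z_i)-\hat W(G)\}^2\Big]^{1/2}.$$
Let $\mathrm{se}(G',G)$ be the same standard error for $s_{G'}-s_G$, and let $\hat G$ maximize $\hat W$. Sample maxima are attained because $\mathcal G$ assigns the sample in finitely many ways.

Draw independent standard normal weights $\xi_i$ and set
$$U(G)=\frac1n\sum_i\xi_i\{s_G(Z_i)-\hat W(G)\}.$$
The bootstrap regret of $\hat G$, with noise inflated by $\lambda$, is
$$\Delta=\max_G\{\hat W(G)+\lambda U(G)\}-\{\hat W(\hat G)+\lambda U(\hat G)\}\ge0 .$$
The correction is
$$\hat C=\int_0^\infty\Phi\Big(\Phi^{-1}\{P_\xi(\Delta>t)\}+\frac z\lambda\Big)dt .\tag{2}$$
This is the mean of $\Delta$ under the distortion of Wang (2000). It can be simulated as a weighted average of ordered bootstrap draws.

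Given a small cushion $\delta\ge0$, the confidence bounds for $W^*$ are
$$\underline W=\max_G\{\hat W(G)-z\,\mathrm{se}(G)\}-\hat C-\delta,\qquad \overline W=\max_G\{\hat W(G)+z\,\mathrm{se}(G)\}+\delta .$$
The confidence set for the optimal policy is
$$\hat{\mathcal G}=\Big\{G\in\mathcal G:\ \max_{G'}\{\hat W(G')-\hat W(G)-z\,\mathrm{se}(G',G)\}\le\hat C+\delta\Big\}.$$
The same number $\hat C$ serves for the interval and for every candidate policy. The goal is to bound by $\alpha$ the probability of each of the three errors
$$\underline W>W^*,\qquad \overline W<W^*,\qquad G^*\notin\hat{\mathcal G}.\tag{3}$$
Then $[\underline W,\overline W]$ has level $1-2\alpha$ and $\hat{\mathcal G}$ has level $1-\alpha$.

### 2.4. Additional notation

The standard normal distribution function and density are $\Phi$ and $\phi$. The symbols $P_\xi$ and $E_\xi$ condition on the data. The norm $|\cdot|$ is Euclidean, and $a^+$ and $a^-$ are the positive and negative parts of $a$.

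## 3. Results

### 3.1. Gaussian estimates

**Theorem 1.** *Let $\mathcal G$ be finite and $\hat W\sim N(W,\Sigma)$ with $\Sigma$ known. Compute the standard errors from $\Sigma$ and draw $U\sim N(0,\Sigma)$ independently. If $\lambda\ge2$ and $\delta=0$, each error in (3) has probability at most $\alpha$.*

**Remarks. 1.** Some inflation is necessary. With $N$ independent standard normal estimates, $\underline W/\sqrt{2\ln N}\to2-\sqrt{1+\lambda^2}$ in probability. Coverage therefore tends to zero if $\lambda<\sqrt3$.

**2.** The method is conservative near ties. With two policies, $\alpha=0.05$ and $\lambda=2$, a policy is excluded when its $t$-statistic exceeds about $2.20$, rather than $1.645$.

### 3.2. Arbitrary policy classes

Let
$$\nu(\lambda)=E(1+\lambda\xi_1)^-=\lambda\phi(1/\lambda)-\Phi(-1/\lambda).$$
This function is strictly increasing. Let $\lambda_0\approx3.62$ solve $\nu(\lambda_0)=1$.

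**Theorem 2.** *Fix $\lambda>\lambda_0$. There is a function $\mathrm{err}(\omega)$, depending only on $\alpha$ and $\lambda$, with $\mathrm{err}(\omega)\to0$ as $\omega\to\infty$, such that the following holds. For every $n$, every $P$ and $\mathcal G$ satisfying Assumption S, and $\delta=\omega B/n$, each error in (3) has probability at most $\alpha+\mathrm{err}(\omega)$.*

Thus $\lambda=4$ and $\delta=B(\ln n)/n$ give asymptotic coverage along every sequence of distributions and classes. The class may grow at any rate or have infinite VC dimension.

**Proposition 3.** *Let $\lambda<\lambda_0$ and $\delta\to0$. There is a sequence of randomized experiments and policy classes, satisfying Assumption S with $B=2$, along which $P(\underline W>W^*)\to1$ and $P(G^*\notin\hat{\mathcal G})\to1$.*

**Remarks. 1.** In the example behind Proposition 3, $\max\hat W-W^*\to1$ while $\max_GU(G)\to(2\pi)^{-1/2}$. The usual bootstrap uniform band therefore fails there. So does the numerical delta method, at every step size, since its critical value is no larger.

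**2.** The proof of Theorem 2 does not use the form (1). It applies to any bounded, pointwise measurable class of criterion functions whose sample maximum is attained. Examples include maximum score estimation and intersection bounds with infinitely many bounded unconditional moments.

### 3.3. Precision

For $c>0$ define
$$\Gamma_n(c)=E\sup_{G}\Big[W(G)-W^*+\frac cn\sum_i\xi_i\{s_G(Z_i)-s_{G^*}(Z_i)\}\Big].$$
This is an offset complexity in the spirit of Liang, Rakhlin and Sridharan (2015). A policy contributes to it only when noise can overturn its regret.

**Theorem 4.** *Under Assumption S there are constants $c$ and $C$, depending only on $\alpha$ and $\lambda$, such that each of the quantities*
$$E\sup_{G\in\hat{\mathcal G}}\{W^*-W(G)\},\quad E\big|\underline W-\{\hat W(G^*)-z\,\mathrm{se}(G^*)\}\big|,\quad E\big|\overline W-\{\hat W(G^*)+z\,\mathrm{se}(G^*)\}\big|$$
*is at most $C\{\Gamma_n(c)+\delta\}$.*

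**Corollary 5.** *Let Assumption S hold, let $\delta=B(\ln n)/n$, and let $\mathcal G$ have VC dimension $v\ge1$.*

*(i) Let $P$ and $\mathcal G$ be fixed. Suppose that $P(X\in G\triangle G^*)\to0$ whenever $W(G)\to W^*$. Then the three quantities in Theorem 4 are $o(n^{-1/2})$.*

*(ii) Suppose that $P(X\in G\triangle G^*)\le M\{W^*-W(G)\}^\beta$ for all $G$, where $\beta\in[0,1]$, and that $v\ln(n+1)\le n$. Then they are at most $C'\{v\ln(n+1)/n\}^{1/(2-\beta)}$, where $C'$ depends only on $\alpha,\lambda,B,M$.*

**Remarks. 1.** Part (i) says that the interval matches the oracle Wald interval to first order. By part (ii) with $\beta=1/2$, this remains true for growing classes with $v\ln n=o(n^{1/4})$.

**2.** Any element of a confidence set can serve as an estimated policy, so lower bounds for learning apply to its largest regret. For margin coefficient $a$, Kitagawa and Tetenov (2018) obtain the minimax rate $(v/n)^{(1+a)/(2+a)}$. Their setting corresponds to $\beta=a/(1+a)$. Part (ii) matches their rate up to the logarithm, without knowledge of $a$.

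### 3.4. Estimated scores

At the $n^{-1/2}$ scale, the method tolerates unbounded outcomes and estimated nuisance functions.

**Proposition 6.** *Consider any sequence of distributions and classes satisfying Assumption S, except that $y_0,y_1$ may be unknown and need only have uniformly bounded $q$th moments for some $q>2$. Apply the method to estimated scores $\hat s_G$ of the form (1) that satisfy*
$$\sup_G\Big|\sum_i(\hat s_G-s_G)(Z_i)\Big|+\sup_G\Big|\sum_i\xi_i(\hat s_G-s_G)(Z_i)\Big|=o_P(\sqrt n).\tag{4}$$
*If $\lambda>\lambda_0$ and $\delta=\delta_0/\sqrt n$ for any fixed $\delta_0>0$, each error in (3) has probability at most $\alpha+o(1)$.*

Rai (2018, proofs of Theorems 1 and 2) establishes (4) for doubly robust scores under his Assumptions D, G and N. Proposition 6 thus gives a uniformly valid two-sided interval in his setting.

## 4. Conclusion

With bounded unbiased scores, honest full-sample inference on optimal policies requires no restriction on the policy class, and it costs nothing to first order in regular problems. Three matters remain open. The proof gives no explicit rate for $\mathrm{err}(\omega)$. The smallest valid inflation factor for Gaussian estimates is located only within $[\sqrt3,2]$. Finally, I have not studied finite-sample performance, and the correction can be substantial when many policies are nearly tied.

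## Appendix A. Notation and tools

Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $\zeta\sim\gamma$. I use three facts.

- **Isoperimetry** (Borell, 1975). If $\gamma(A)\ge\Phi(a)$, then $P\{\mathrm{dist}(\zeta,A)\le t\}\ge\Phi(a+t)$ for $t\ge0$.
- **Median and mean** (Kwapień, 1994). If $J$ is convex and integrable, then $P\{J(\zeta)\le EJ(\zeta)\}\ge1/2$.
- **Neyman–Pearson.** For every vector $u$, $P(\zeta+u\in A)\le\Phi(\Phi^{-1}\{\gamma(A)\}+|u|)$.

Symmetrization, contraction, Sudakov minoration and the Efron–Stein inequality are used in their standard forms (Boucheron, Lugosi and Massart, 2013).

For a bounded family of numbers $S(s)$ and vectors $x_s$, define
$$\psi(u)=\sup_s\{S(s)+\langle u,x_s\rangle\},\qquad \Psi(u)=E_\xi\,\psi(u+\lambda\xi).$$
If $\hat s$ maximizes $S$, let $\Delta(u)=\psi(u)-S(\hat s)-\langle u,x_{\hat s}\rangle$. Let $\mathcal C$ be the integral (2) for $\Delta(\lambda\xi)$.

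**Lemma A.1.** *If $2\psi(u)\le\Psi(u)+\omega$ for some $|u|\le z$, then $\sup_s\{S(s)-z|x_s|\}\le\mathcal C+\omega$.*

*Proof.* We have
$$\sup_s\{S(s)-z|x_s|\}\le\psi(u)\le\Psi(u)-\psi(u)+\omega\le E_\xi\Delta(u+\lambda\xi)+\omega .$$
The last step uses $\psi(u)\ge S(\hat s)+\langle u,x_{\hat s}\rangle$. Write the expectation as an integral of tail probabilities and apply the Neyman–Pearson bound with shift $u/\lambda$. ∎

**Lemma A.2.** *Let $h$ and $K$ be convex and Lipschitz. There is a closed convex set $A$ with $\gamma(A)\ge1/2$ on which $2h-K\le2Eh(\zeta)-K(0)$.*

*Proof.* Let $p$ be a subgradient of $K$ at zero, and set $A=\{y:2h(y)-\langle p,y\rangle\le2Eh(\zeta)\}$. Kwapień's inequality gives $\gamma(A)\ge1/2$. Now use $K(y)\ge K(0)+\langle p,y\rangle$. ∎

## Appendix B. Proof of main results

### Proof of Theorem 1

Write $\hat W(G)=W(G)+\langle\zeta,x_G\rangle$ and $U(G)=\langle\xi,x_G\rangle$. Take $S=\hat W-W^*$, and set
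$$h(y)=\max_G\{W(G)-W^*+\langle y,x_G\rangle\},\qquad K(y)=Eh(y+\lambda\xi).$$
Then $\psi(u)=h(\zeta+u)$ and $\Psi(u)=K(\zeta+u)$.

Since $W\le W^*$, we have $h(\lambda y)\ge\lambda h(y)$. Also $Eh(\zeta)\ge h(0)=0$. Hence $K(0)\ge2Eh(\zeta)$, and $2h\le K$ on the set $A$ of Lemma A.2. By isoperimetry, with probability at least $\Phi(z)$ there is $|u|\le z$ with $\zeta+u\in A$. Lemma A.1 then gives $\underline W\le W^*$.

The same argument applies to the differences $\hat W(G)-\hat W(G^*)$, which have the same $\Delta$. This bounds the third error. The second follows from $\overline W\ge\hat W(G^*)+z\,\mathrm{se}(G^*)$. ∎

### Proof of Theorem 2

For a function $s$, put $S(s)=\sum_is(Z_i)$ and $x_s=(s(Z_i)-S(s)/n)_{i\le n}$. The theorem rests on the following statement.

**Lemma B.1.** *Fix $z>0$ and $\lambda>\lambda_0$. Consider any sequence of sample sizes $n$, distributions $P$, countable classes $\mathcal S$ and numbers $\omega\to\infty$. Suppose that $|s-Es|\le1/2$ for all $s\in\mathcal S$ and $\sup_{\mathcal S}Es=0$. Then*
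$$\liminf P\{2\psi(u)\le\Psi(u)+\omega\text{ for some }|u|\le z\}\ge\Phi(z).$$

To deduce the theorem, pass to a countable dense subclass and divide the scores by $8B$. Applying Lemmas B.1 and A.1 to $\{s_G-W^*\}$ and to $\{s_G-s_{G^*}\}$ handles the first and third errors. For the second, choose $G_0$ with regret at most $\delta/2$. Apply the lemmas, with half the cushion, to the single function $W(G_0)-s_{G_0}$, for which $\mathcal C=0$. The sequence in Lemma B.1 is arbitrary, so the worst-case excess error over all $(n,P,\mathcal G)$ tends to zero as $\omega\to\infty$.

I now prove Lemma B.1, using Lemmas B.2 and B.3 at the end of this appendix. It suffices to treat sequences along which the probability converges, so I may pass to subsequences freely. Write $\nu=\nu(\lambda)>1$ and $\kappa=1+\nu>2$.

**Step 1: reductions.** If $n\le\omega$, then $u=0$ works, because $\psi(0)\le n/2$ and $\psi(0)\le\Psi(0)$. So assume $n\to\infty$.

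Choose $s_0$ with $Es_0\ge-1/n$. Add to each $s$ the constant $\min\{-Es_0,-Es\}\in[0,1/n]$. This changes $2\psi-\Psi$ by at most 2, so I may assume $Es_0=0$.

Let $\mathcal F=\{t(s-s_0):s\in\mathcal S,\ 0\le t\le1\}$. It is a countable union of segments, so suprema over it reduce to countable ones. For $f\in\mathcal F$ put
$$\mu(f)=nEf\le0,\qquad \mathbb G(f)=\sum_i\{f(Z_i)-Ef\},\qquad \sigma^2(f)=n\mathrm{Var}(f).$$
Let
$$\ell(u)=S(s_0)+\langle u,x_{s_0}\rangle,\qquad \psi_0(u)=\sup_{\mathcal F}\{\mu(f)+\mathbb G(f)+\langle u,x_f\rangle\},$$
and let $\Psi_0(u)=E_\xi\psi_0(u+\lambda\xi)$. Then $2\psi-\Psi=\ell+2\psi_0-\Psi_0$.

**Step 2: choice of scale.** Let $\bar\sigma=1/(2+2z)$ and fix $0<\epsilon<\Phi(-2/\bar\sigma)/2$. Define
$$Q=\sup_{\mathcal F}\big[\mu(f)+\max\{2\mathbb G(f),-\mathbb G(f)\}\big].$$
Let $r$ be the larger of $\omega$ and the $1-\epsilon$ quantile of $Q$. Divide all functions by $r$, keeping the same notation, and put $\bar\omega=\omega/r$. Centered functions are now bounded by $b=1/r\to0$. Moreover,
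$$P(Q>1)\le\epsilon,\qquad\text{and either }\bar\omega=1\text{ or }P(Q\ge1)\ge\epsilon.\tag{5}$$

**Step 3: localization.** Let $\mathcal F_1=\{f\in\mathcal F:\mu(f)\ge-3\}$. On $\{Q\le1\}$ we have $-4\le\mathbb G\le2$ throughout $\mathcal F_1$. The Berry–Esseen theorem therefore gives, for $f\in\mathcal F_1$,
$$\epsilon\ge P\{\mathbb G(f)>2\}\ge\Phi(-2/\sigma(f))-b/\sigma(f).$$
Hence $\sup_{\mathcal F_1}\sigma\le\bar\sigma$ eventually.

Let $m=E\sup_{\mathcal F_1}|\mathbb G|$. This supremum is at most 4 with probability at least $1/2$. Chebyshev's inequality and Lemma B.2(ii) give $m\le4+\{2(2+16bm)\}^{1/2}$, so $m$ is bounded. Lemma B.2(i) then shows that $z\sup_{\mathcal F_1}|x_f|\le1$ with probability tending to one.

On the intersection of this event with $\{Q\le1\}$, every $f$ with $\mu(f)=-3$ satisfies
$$\mu(f)+\mathbb G(f)+\langle u,x_f\rangle\le0\quad\text{for all }|u|\le z.$$
Each $f\notin\mathcal F_1$ is a positive multiple of such a function, and $0\in\mathcal F_1$. So with probability at least $1-\epsilon-o(1)$,
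$$\psi_0(u)=\sup_{\mathcal F_1}\{\mu(f)+\mathbb G(f)+\langle u,x_f\rangle\}\quad\text{for all }|u|\le z.\tag{6}$$

**Step 4: a finite-dimensional part.** Fix $\eta>0$ and use the inner product $n\mathrm{Cov}(f,f')$. Suppose that $\mathcal F_1$ contains $k$ functions at mutual distances above $\eta$, infinitely often along the sequence. Along a subsequence, $\mathbb G$ at these functions has a Gaussian limit whose expected maximum is at most $\limsup m$. By Sudakov minoration, $\eta\sqrt{\ln k}$ is bounded by a constant. Thus $\eta$-separated subsets of $\mathcal F_1$ eventually have bounded size.

Assume that $\sigma(s_0)$ converges in $[0,\infty]$. If the limit is positive, put $\sigma_0=\sigma(s_0)$ and start an orthonormal system with $\varphi_1=s_0/\sigma_0$. If it is zero, put $\sigma_0=0$ and start with the empty system. In the second case $\sup_{|u|\le z}|\ell(u)|=o_P(1)$.

While some centered element of $\mathcal F_1$ lies farther than $\eta$ from the current span, add it by a Gram–Schmidt step. The chosen elements are $\eta$-separated, so this stops after boundedly many steps. Along a subsequence, the result $\varphi=(\varphi_1,\dots,\varphi_N)$ has fixed length $N$, possibly zero. Each step has coefficients at most one and divides by at least $\eta$, so $\sup|\varphi|\to0$.

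For $f\in\mathcal F_1$ we now have
$$f-Ef=\langle a_f,\varphi\rangle+\rho_f,\qquad |a_f|\le1,\quad E[\varphi\rho_f]=0,\quad nE\rho_f^2\le\eta^2 .$$
Set $V=\sum_i\varphi(Z_i)$ and $R(f)=\sum_i\rho_f(Z_i)$. The $\rho_f$ tend to zero uniformly, and $E\sup|R|\le m+\sqrt N$. The vector $V$ converges to $\zeta\sim N(0,I_N)$ in distribution and, having bounded second moments, in Wasserstein-1 distance.

**Step 5: comparison with the bootstrap.** Let $w_i$ be the conditional expectation of $1+\lambda\xi_i$ given its sign. These weights are bounded, with $Ew_i^+=\kappa$ and $Ew_i^-=\nu$. Their variance satisfies
$$\tau^2\ge(\kappa+\nu)^2-1=4\kappa\nu\ge\kappa^2.$$
With suprema over $\mathcal F_1$, define the convex 1-Lipschitz functions
$$h_c(y)=E\sup_f\{\mu(f)+\langle a_f,y\rangle+cR(f)\},$$
$$h^*(y)=E\sup_f\Big\{\mu(f)+\langle a_f,y\rangle+\sum_iw_i\rho_f(Z_i)\Big\},\qquad K(y)=Eh^*(y+\tau\zeta).$$

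In $h^*$, condition on the weights and average out those $Z_i$ with $w_i<0$. Then average out the weights. Jensen's inequality gives $h^*\ge h_\kappa$. Exchanging the roles of the signs gives $h^*\ge h_{-\nu}$. The map $t\mapsto Eh_c(t\zeta)$ is even and convex, so
$$K(0)\ge Eh_c(c\zeta)\qquad\text{for }c\in\{\kappa,-\nu\}.\tag{7}$$
Because $\mu\le0$, we have $h_\kappa(\kappa y)\ge\kappa h_1(y)\ge0$. Therefore
$$K(0)-2Eh_1(\zeta)\ge(1-2/\kappa)K(0)\ge0.\tag{8}$$

I claim that there is $g>0$, depending only on $\epsilon$ and $\lambda$, such that for all small $\eta$, eventually
$$2Eh_1(\zeta)-K(0)\le\bar\omega-g.\tag{9}$$
If $\bar\omega=1$, this follows from (8). Otherwise, by (5), with probability at least $\epsilon$ some $f\in\mathcal F$ has $\mu+\max\{2\mathbb G,-\mathbb G\}\ge1/2$. If $f\notin\mathcal F_1$, shrink it until $\mu=-3$, which leaves $\max\{2\mathbb G,-\mathbb G\}\ge3$. Since $\nu\ge\kappa/2>1$, in either case
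$$\sup_{\mathcal F_1}\big[\mu+\max\{\kappa\mathbb G,-\nu\mathbb G\}\big]\ge g_0:=\min\{1/2,\ 3(\kappa-2)/2\}.$$
Thus $E\sup_{\mathcal F_1}\{\mu+c\mathbb G\}\ge\epsilon g_0/2$ for $c=\kappa$ or $c=-\nu$. By Lemma B.3 and the convergence of $V$, this expectation is at most $Eh_c(c\zeta)+\sqrt2\kappa\eta+o(1)$. By (7), $K(0)\ge\epsilon g_0/4$ eventually, for small $\eta$. Now (8) proves (9).

**Step 6: construction of $u$.** Apply Lemma A.2 to $\sigma_0y_1+h_1(y)$ and $\sigma_0y_1+K(y)$, where $y_1$ here denotes the first coordinate of $y$. Let $\pi$ be the metric projection onto the resulting convex set. It is 1-Lipschitz. By (9),
$$\sigma_0\pi(V)_1+2h_1(\pi(V))-K(\pi(V))\le\bar\omega-g.\tag{10}$$
Fix $z'\in(0,z)$. The distance to a set is 1-Lipschitz, so isoperimetry and the Wasserstein convergence of $V$ give
$$\liminf P\{|\pi(V)-V|\le z'\}\ge\Phi(z').$$

Let $\mathbf F$ be the $n\times N$ matrix with columns $x_{\varphi_j}$. Then $\mathbf F^\top\mathbf F\to I_N$ in probability. Define
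$$u=\mathbf F(\mathbf F^\top\mathbf F)^{-1}\{\pi(V)-V\}.$$
With probability at least $\Phi(z')-o(1)$, this vector is well defined, $|u|\le z$, and $V+\mathbf F^\top u=\pi(V)$. I work on this event. If $\sigma_0>0$, then $\ell(u)=\sigma_0\pi(V)_1$ exactly, so a diverging $\sigma_0$ causes no error. If $\sigma_0=0$, then $\ell(u)=o_P(1)$.

**Step 7: approximation errors.** For $f\in\mathcal F_1$,
$$\mu(f)+\mathbb G(f)+\langle u,x_f\rangle=\mu(f)+\langle a_f,\pi(V)\rangle+R(f)+\langle u,x_{\rho_f}\rangle .$$
The last term is bounded in absolute value by $z\sup_f|x_{\rho_f}|$. By Lemma B.2(i), this bound has mean at most $z\eta+o(1)$. When (6) holds, Lemma B.3 therefore gives
$$\psi_0(u)\le h_1(\pi(V))+e_1,\tag{11}$$
where $e_1\ge0$ and $\limsup Ee_1\le(z+\sqrt2)\eta$.

For the bootstrap term, Jensen's inequality gives $\Psi_0(u)\ge E_\xi\psi_0(u+w-\mathbf 1)$. Restrict the supremum to $\mathcal F_1$ and put $V'=\sum_i(w_i-1)\varphi(Z_i)$. With $\bar w$ the average weight, the expression being maximized is
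$$\mu(f)+\langle a_f,\pi(V)+V'\rangle+\sum_iw_i\rho_f(Z_i)+\langle u,x_{\rho_f}\rangle-(\bar w-1)\mathbb G(f).$$
The supremum of the last term in absolute value has mean at most $\tau m/\sqrt n\to0$.

Apply Lemma B.3 to the observations $(Z_i,w_i)$, with $\chi=(\varphi,(w-1)\varphi)$, residuals $w\rho_f$, and the map $(y,y')\mapsto\pi(y)+y'$. Its hypotheses hold:

- the residuals are orthogonal to $\chi$;
- $nE(w\rho_f)^2\le(1+\tau^2)\eta^2$;
- $E\sup_f|\sum_iw_i\rho_f(Z_i)|\le4\max|w|\,E\sup|R|$, by symmetrization and contraction.

So the supremum of the first three terms differs from $h^*(\pi(V)+V')$ by at most $\{2(1+\tau^2)\}^{1/2}\eta+o(1)$ in mean.

Given the data, $V'$ is a sum of independent, centered, uniformly small terms, and its covariance tends to $\tau^2I_N$ in probability. Its conditional law thus converges to that of $\tau\zeta$ in Wasserstein-1 distance, in probability. Hence
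$$\Psi_0(u)\ge K(\pi(V))-e_2-o_P(1),\tag{12}$$
where $e_2\ge0$ and $\limsup Ee_2$ is at most $\eta$ times a constant depending only on $z$ and $\lambda$.

Combining (10)–(12) gives
$$2\psi(u)-\Psi(u)\le\bar\omega-g+2e_1+e_2+o_P(1).$$
By Markov's inequality, the limiting probability in the lemma is at least $\Phi(z')-\epsilon-C(z,\lambda)\eta/g$. Since $g$ does not depend on $\eta$, let $\eta\to0$, then $\epsilon\to0$ and $z'\to z$. ∎

### Proof of Proposition 3

Let $X$ be uniform on $n^3$ points, and let $\mathcal G$ contain all sets of at most $n$ points. Let $Y(1)=1$ and $Y(0)=0$, and let $D$ be an independent fair coin. Take $s_G=2D1\{X\in G\}$. Then $W^*=n^{-2}$, $\hat W(G^*)\to0$ in probability, and all standard errors are $O(n^{-1/2})$.

With probability tending to one the $X_i$ are distinct. In that case $\hat W(\hat G)=2n^{-1}\sum_iD_i\to1$, and
$$\Delta=\frac2n\sum_iD_i\{1+\lambda(\xi_i-\bar\xi)\}^-.$$
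This function of $\xi$ is $2\lambda/\sqrt n$-Lipschitz, and its conditional mean tends to $\nu(\lambda)$. Gaussian concentration gives $\hat C\to\nu(\lambda)<1$ in probability. Both claims follow. ∎

### Proof of Theorem 4

Use the notation $\mu,\mathbb G,x_f$ for $f=s_G-s_{G^*}$. Define the nonnegative quantities
$$A_c=\sup_f\{\mu+c\mathbb G\},\qquad N_c(\xi)=\sup_f\{\mu+c|\langle\xi,x_f\rangle|\},\qquad M_c=\sup_f\{\mu+c|x_f|\}.$$
They satisfy
$$EA_c\le n\Gamma_n(\sqrt{2\pi}\,c),\qquad EN_c\le2n\Gamma_n(c),\qquad M_c\le4E_\xi N_c .\tag{13}$$
The first bound is symmetrization, followed by Jensen's inequality to replace signs by Gaussians. The second holds because centering projects $\xi$ orthogonally, which can only lower the mean of a convex function. The third uses $P(|\xi_1|\ge1)>1/4$.

At $\hat G$ we have $\mu+\mathbb G\ge0$, so $-\mu\le A_2$ and $\lambda|\langle\xi,x_f\rangle|\le N_\lambda+A_2$. Also $\sup_f\{\mu+\mathbb G+\lambda\langle\xi,x_f\rangle\}\le(A_2+N_{2\lambda})/2$. Hence
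$$n\Delta\le2A_2+2N_{2\lambda}.$$

For $t>0$, let the convex set $A=\{N_{4\lambda}\le t\}$ have Gaussian measure $\Phi(a)$. Note that $\{N_{2\lambda}\le t\}=2A$. If $a\ge z/\lambda$, then $A$ contains the centered ball of radius $a$, since otherwise it would lie in a halfspace of smaller measure. Isoperimetry gives $\gamma(2A)\ge\Phi(2a)$. The integrand in (2) for $N_{2\lambda}$ is then at most $\Phi(-2a+z/\lambda)\le\Phi(-a)$. If $a<z/\lambda$, the integrand is at most $1\le\Phi(-a)/\Phi(-z/\lambda)$. Integrating,
$$n\hat C\le2A_2+2E_\xi N_{4\lambda}/\Phi(-z/\lambda).\tag{14}$$

If $G\in\hat{\mathcal G}$, comparison with $G'=G^*$ gives $-\mu\le\mathbb G+z|x_f|+n(\hat C+\delta)$. Therefore
$$-\mu\le(A_4+M_{4z})/2+2n(\hat C+\delta).$$
For either sign, the triangle inequality for standard errors gives
$$0\le\max_G\{\hat W(G)\pm z\,\mathrm{se}(G)\}-\{\hat W(G^*)\pm z\,\mathrm{se}(G^*)\}\le(A_2+M_{2z})/(2n).$$
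Take expectations and use (13), (14) and the monotonicity of $\Gamma_n$. ∎

### Proof of Corollary 5

Write $p(G)=P(X\in G\triangle G^*)$, and let $\hat p(G)$ be its sample analog.

(i) Let $\mathbb M(G)=n^{-1/2}\sum_i\xi_i(s_G-s_{G^*})(Z_i)$. Its index class is of VC type with a square-integrable envelope. So $\mathbb M$ is asymptotically equicontinuous and $E\sup|\mathbb M|^2$ is bounded (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1). Policies with $p(G)>t$ have regret at least some $r_t>0$. Thus
$$\sqrt n\,\Gamma_n(c)\le cE\sup_{p(G)\le t}|\mathbb M|+E\big(c\sup|\mathbb M|-\sqrt n\,r_t\big)^+.$$
Let $n\to\infty$ and then $t\to0$.

(ii) Put $l=v\ln(n+1)/n$. Given the data, there are at most $(n+1)^v$ vectors $\mathbf f=((s_G-s_{G^*})(Z_i))_i$, and $|\mathbf f|^2\le4B^2n\hat p(G)$. Exponential moments give, for $t>0$,
$$E_\xi\max_{\mathbf f}\{c\langle\xi,\mathbf f\rangle-tc^2|\mathbf f|^2/2\}\le nl/t.$$
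The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives
$$P\Big\{\sup_G(\hat p-p)/\sqrt{\hat p}>x\Big\}\le4(2n+1)^ve^{-nx^2/4}.$$
It implies $E\sup(\hat p-2p)\le C_0l$ for an absolute constant $C_0$. Hence
$$\Gamma_n(c)\le l/t+2tc^2B^2C_0l+\sup_{r\ge0}\{4tc^2B^2Mr^\beta-r\}.$$
Choose $t=l^{(1-\beta)/(2-\beta)}/(4c^2B^2M)$. Each term is then at most a constant times $l^{1/(2-\beta)}$. ∎

### Proof of Proposition 6

Set the true scores to zero where $|y_0|+|y_1|>B_n:=n^{1/4+1/(2q)}$. Since $nB_n^{-q}\to0$, no observation is affected with probability tending to one. Their means change by $O(B_n^{1-q})=o(n^{-1/2})$. Since $\sqrt n/B_n\to\infty$, Lemma B.1 applies to the truncated scores with cushion $\delta_0\sqrt n/4$ on the scale of sums.

Let $\mathbf e_G=((\hat s_G-s_G)(Z_i))_i$. The mean of a Gaussian seminorm is bounded by a universal multiple of its median. So (4) implies $E_\xi\sup_G|\langle\xi,\mathbf e_G\rangle|=o_P(\sqrt n)$, and hence $\sup_G|\mathbf e_G|=o_P(\sqrt n)$. Replacing the truncated scores by the estimated ones therefore changes $\psi$ and $\Psi$ by $o_P(\sqrt n)$, uniformly over $|u|\le z$. Apply Lemma A.1 to the estimated scores and conclude as in Theorem 2. ∎

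### Proof of Lemmas

In both lemmas, $O_1,\dots,O_n$ are i.i.d. The $\rho_f$ are countably many centered functions with $|\rho_f|\le b$ and $nE\rho_f^2\le\eta^2$. Write $R(f)=\sum_i\rho_f(O_i)$ and $m=E\sup_f|R(f)|$.

**Lemma B.2.** *(i) $E\sup_f|\sum_i\rho_f^2(O_i)-nE\rho_f^2|\le16bm$.*

*(ii) For bounded constants $c_f$, the variable $T=\sup_f\{c_f+R(f)\}$ has variance at most $2\eta^2+16bm$.*

*Proof.* For (i), symmetrize, apply the contraction inequality to $x\mapsto x^2$ on $[-b,b]$, and desymmetrize.

For (ii), it suffices to treat finite classes. Let $T_i$ be the maximum with observation $i$ omitted. Let $\hat f$ attain $T$, and let $f_i$, chosen without using $O_i$, attain $T_i$. Then
$$\rho_{f_i}(O_i)\le T-T_i\le\rho_{\hat f}(O_i).\tag{15}$$
By the Efron–Stein inequality and (i),
$$\mathrm{Var}(T)\le\sum_iE(T-T_i)^2\le\eta^2+E\sup_f\sum_i\rho_f^2(O_i)\le2\eta^2+16bm.\tag{16}$$
∎

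**Lemma B.3.** *Consider a sequence of such arrays with $b\to0$, $\eta$ fixed and $m$ bounded. Let $\chi$ be a centered vector function of fixed dimension with $|\chi|\le b$. Suppose that $nE\chi\chi^\top$ is a fixed nonsingular matrix and that $E[\chi\rho_f]=0$ for all $f$. For bounded constants $\mu_f$ and vectors $|a_f|\le1$, put*
$$V=\sum_i\chi(O_i),\qquad H(y)=\sup_f\{\mu_f+\langle a_f,y\rangle+R(f)\},\qquad h(y)=EH(y).$$
*Then, for any sequence of nonrandom maps $\pi$ with Lipschitz constant at most $L$,*
$$\limsup E|H(\pi(V))-h(\pi(V))|\le\sqrt2\,\eta.$$

*Proof.* I first show that $V$ and $T-ET$ are asymptotically independent, for any $T$ as in Lemma B.2. By approximating $T$ in mean, I may assume that the classes are finite.

Write $T-T_i=\rho_{f_i}(O_i)+d_i$. By (15),
$$d_i\ge0,\qquad \sum_iEd_i\le ER(\hat f)\le m,\qquad |T-T_i|\le b.$$
Fix a unit vector $\theta$ and real numbers $t,t'$. Put $\chi_i=\langle\theta,\chi(O_i)\rangle$, $V_\theta=\sum_i\chi_i$ and $\varsigma^2=EV_\theta^2$. Define
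$$\mathcal E=e^{\mathrm i\{tV_\theta+t'(T-ET)\}},\qquad \mathcal E_i=e^{\mathrm i\{t(V_\theta-\chi_i)+t'(T_i-ET)\}}.$$
A Taylor expansion gives
$$\mathcal E=\mathcal E_i\big[1+\mathrm it\chi_i+\mathrm it'\rho_{f_i}(O_i)+\mathrm it'd_i\big]+O\big(\chi_i^2+(T-T_i)^2\big).$$

Multiply by $\chi_i$, take expectations and sum over $i$. The pair $(\mathcal E_i,f_i)$ is independent of $O_i$. Hence the first term vanishes by centering and the third by orthogonality. The fourth is $O(bm)$, and the remainder is $O(b)$ by (16). Since $E\mathcal E_i=E\mathcal E+O(b)$,
$$E[V_\theta\mathcal E]=\mathrm it\varsigma^2E\mathcal E+O(b).$$

The pair $(V,T-ET)$ has bounded second moments. Along any weakly convergent subsequence, the limit $\Theta(t,t')$ of $E\mathcal E$ therefore satisfies $\partial_t\Theta=-t\varsigma^2\Theta$. So $\Theta(t,t')=e^{-t^2\varsigma^2/2}\Theta(0,t')$, which proves independence in the limit. With $V_\infty$ the Gaussian limit of $V$, (16) now gives, for every cube $I$,
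$$\limsup E\big[|T-ET|\,1\{V\in I\}\big]\le\sqrt2\,\eta\,P(V_\infty\in I).\tag{17}$$

Partition a large cube into finitely many cubes of diameter at most $d$. On the cube with center $y$,
$$|(H-h)(\pi(V))|\le|(H-h)(\pi(y))|+2Ld.$$
Apply (17) with $T=H(\pi(y))$ and sum over the cubes. Their total contribution is at most $\sqrt2\eta+2Ld$ in the limit. Outside the large cube, use the bound $|(H-h)(\pi(0))|+2L|V|$, which has bounded second moment. Let $d\to0$ and let the large cube grow. ∎
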